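# On Exponential Families of Stationary Sources and Their Kernels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Ito and Amari [6] carried exponential families over to Markov chains. This led to the exponential family (e-family) of Markov kernels of Nakagawa and Kanaya [11] and Nagaoka [10]; see also [5]. Takeuchi and Barron [14] defined asymptotic exponential families for general processes in their study of stochastic complexity [12]. Takeuchi and Nagaoka [15] proved that the two notions agree for Markov sources.

For a Markov source the likelihood is a product of kernels from the outset. Küchler and Sørensen [7] likewise obtain additive sufficient statistics from the Markov property. For general stationary sources the product form itself is in question. Distinct ergodic sources are mutually singular, so the conditional probabilities of one need not converge on the output of another, and even the divergence rate can fail to exist [13]. The usual remedy is to assume that the reference source is Markov [1] or weakly dependent. Similarly, Rissanen's formula [12] takes the convergence of the Fisher information and a central limit theorem as hypotheses.

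Here we show that, on a finite alphabet, the product form follows from the exponential form and stationarity. We consider analytic families of stationary sources with a common support, whose kernels are almost surely positive on the letters that can occur. We assume that the log-likelihood ratios span a finite-dimensional space, which is the usual meaning of a curved exponential family of processes. With no assumption on memory, mixing or continuity, we prove the following.

- The kernels of all members exist on the output of every member, and their product gives the likelihood ratio up to a factor $e^{o(n)}$ (Theorem 1).
- If the family is asymptotically exponential with bounded remainder, the kernels have exactly Nagaoka's form (Theorem 2).
- If the members are ergodic and distinct, local asymptotic normality holds, and so does Rissanen's formula on compact boxes (Corollary 1).

The dimension hypothesis is sharp. Theorem 3 gives an ergodic asymptotic exponential family whose dimension and remainder grow as slowly as one likes, but whose kernels account for an arbitrarily small fraction of its log-likelihood ratio. Theorem 4 recovers an additive statistic in unbounded dimension, under a full parameter space and bounds on word probabilities.

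## 2 Exponential Family of Kernels

Let $\mathcal X$ be an alphabet of $D$ letters, and let $\Theta\subset\mathbb R^m$ be a connected open set containing $0$. By a *family* we mean a collection $S=\{P_\theta:\theta\in\Theta\}$ of stationary probability measures on $\mathcal X^{\mathbb Z}$ with two properties. The set $\mathcal L$ of words of positive probability does not depend on $\theta$, and $P_\theta(v)$ is real analytic in $\theta$ for every word $v$.

We write $X_t$ for the coordinates, $\sigma$ for the shift, $|v|$ for the length of $v$, and $P_\theta(b|v)=P_\theta(vb)/P_\theta(v)$. When no measure is named, "almost surely" means under every member of $S$.

The *kernel* of $P_\theta$ is
$$w_\theta(b|x_{-\infty}^{-1})=\lim_{n\to\infty}P_\theta(b|x_{-n}^{-1}),\tag{1}$$
wherever the limit exists. By martingale convergence it exists $P_\theta$-almost surely.

A letter $b$ is *allowed* after $x_{-\infty}^{-1}$ if $x_{-n}^{-1}b\in\mathcal L$ for all $n$. We say that $S$ has *positive kernels* if, for each $\theta$ and $P_\theta$-almost every past, (1) is positive for all allowed $b$. No uniform lower bound is required. This corresponds to positivity on the edges of the transition graph in [10, 15].

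To compare different kernels, we need them to exist at the same pasts. We say that $S$ is *generated by its kernels* if, almost surely, the limits $w_\theta(X_t|X_{-\infty}^{t-1})$ exist and are positive for all $\theta$ and $t$, and
$$\log\frac{P_\theta(X_1^n)}{P_0(X_1^n)}=\sum_{t=1}^n\log\frac{w_\theta(X_t|X_{-\infty}^{t-1})}{w_0(X_t|X_{-\infty}^{t-1})}+o(n)\quad\text{for all }\theta.\tag{2}$$

The kernels form an *e-family with potential $\psi$* if, almost surely and for all $\theta$ at once,
$$w_\theta(x_0|x_{-\infty}^{-1})=\exp\Big(C(x_{-\infty}^0)+\theta\cdot F(x_{-\infty}^0)+K_\theta(x_{-\infty}^0)-K_\theta(x_{-\infty}^{-1})-\psi(\theta)\Big).\tag{3}$$
Here $C$, $F$ and $K_\theta$ are measurable, and each $K_\theta$ is bounded. This is the definition of [10] with the whole past as the state.

## 3 Dimension and Asymptotic Exponential Family

For $v\in\mathcal L$, put
$$\ell_v(\theta)=\log\frac{P_\theta(v)}{P_0(v)}.$$
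Let $d(n)$ be the dimension of the linear span of the functions $\ell_v$ with $|v|\le n$. Let $\mathcal V$ be the span of all $\ell_v$. We call $S$ *finite-dimensional* if $d(n)$ is bounded.

Equivalently, $P_\theta(v)=P_0(v)\exp(\gamma(\theta)\cdot B(v))$ for vectors $\gamma$ and $B$ of a fixed length, as in [7]. Every family of Markov sources of bounded order is finite-dimensional.

Let $\psi$ be of class $C^2$ with $\psi(0)=0$. Define the statistic $T$ and the remainder $U$ by
$$\ell_v(\theta)=\theta\cdot T(v)-|v|\psi(\theta)+U_\theta(v),\qquad \nabla_\theta U_\theta(v)|_{\theta=0}=0.\tag{4}$$
Following [14, 15], we call $S$ an *asymptotic exponential family with potential $\psi$* if
$$\max_{v\in\mathcal L,\ |v|=n}|\nabla_\theta^2U_\theta(v)|=o(n)\tag{5}$$
locally uniformly in $\theta$. We take the maximum over all words, whereas [15] restricts the value of $T(v)/n$. If (5) holds with $O(1)$ in place of $o(n)$, we say that the remainder is *bounded*. By the proof of Lemma 6 of [15], this is so for every e-family of Markov kernels.

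Finally, $J^n(\theta)=n^{-1}E_\theta[\nabla\ell_{X_1^n}(\theta)\nabla\ell_{X_1^n}(\theta)^{\mathsf T}]$ is the Fisher information per letter.

## 4 Families of Finite Dimension

Define random elements of $\mathcal V$ by
$$\varphi_n=\ell_{X_{-n}^0}-\ell_{X_{-n}^{-1}},\qquad n\ge0.$$
Thus $\varphi_n(\theta)$ is the log-likelihood ratio of $X_0$ given the preceding $n$ letters. Our main theorem concerns this sequence.

**Theorem 1** Let $S$ be a finite-dimensional family.

(a) There is a finite set $\Phi\subset\mathcal V$ that contains $\ell_{vb}-\ell_v$ and $\ell_{av}-\ell_v$ whenever $a,b$ are letters and the words concerned are in $\mathcal L$.

(b) Suppose that $S$ has positive kernels. Then, almost surely, $\varphi_n$ equals a fixed element $\varphi=\varphi(X_{-\infty}^0)$ of $\Phi$ for all large $n$. The family is generated by its kernels, and $\varphi(\theta)=\log(w_\theta/w_0)$. The divergence rate between any two members exists, and
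$$J^n(\theta)\longrightarrow J(\theta):=E_\theta\big[\nabla\log w_\theta\,(\nabla\log w_\theta)^{\mathsf T}\big]\quad\text{for every }\theta.$$

**Theorem 2** Let $S$ be a finite-dimensional family with positive kernels.

(a) If $S$ is an asymptotic exponential family with potential $\psi$ and bounded remainder, then its kernels form an e-family with potential $\psi$, and $F$ takes finitely many values.

(b) Suppose that $\mathcal L$ contains all words and that, for each $\theta$, (1) converges uniformly to a limit bounded away from zero. Then $S$ is an asymptotic exponential family with potential $\psi$ iff (3) holds for all $x$, with $F$ and $K_\theta$ depending on a fixed finite number of letters.

The proofs rest on three lemmas. The first is a finiteness statement for a unit equation. Its method, which treats the exponents as points of a complex algebraic set, is modelled on the theory of such equations over function fields; compare [4].

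**Lemma 1** Let $\mathcal V$ be a finite-dimensional space of real-analytic functions on $\Theta$ that vanish at $0$. Only finitely many elements of $\mathcal V$ occur in identities
$$\sum_{i=1}^kc_ie^{f_i}=1,\qquad k\le D,\quad c_i>0,\quad f_i\in\mathcal V.\tag{6}$$

*Proof:* We first recall a classical fact. Let $g_1,\dots,g_s$ be meromorphic functions on a compact connected Riemann surface, with nonconstant pairwise differences. Then the $e^{g_i}$ are linearly independent over the meromorphic functions. Indeed, take a shortest relation $\sum r_ie^{g_i}=0$, divide by its first term and differentiate. The new relation is shorter, so each of its terms vanishes. Hence $(r_2/r_1)e^{g_2-g_1}$ is constant, which is impossible at a pole of $g_2-g_1$.

For fixed $f_1,\dots,f_k$, the nonnegative solutions $c$ of the equation in (6) form a polytope, since evaluation at $0$ gives $\sum c_i=1$. If there is a strictly positive solution, every index lies in the support of some vertex. The functions $e^{f_i}$ in the support of a vertex are linearly independent. It therefore suffices to show, for each $k$, that
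$$Y=\Big\{(c,f)\in(\mathbb C\setminus\{0\})^k\times(\mathcal V\otimes\mathbb C)^k:\ \sum_ic_ie^{f_i}=1,\ \text{the }e^{f_i}\text{ are linearly independent}\Big\}$$
is finite.

Since $f_i(0)=0$, each Taylor coefficient of $e^{f_i}$ at $0$ is a polynomial in the coordinates of $f_i$. These coefficients determine the function on $\Theta$. Thus the identity is a system of polynomial equations, and independence is the nonvanishing of some minor. So $Y$ is a locally closed algebraic set.

If $Y$ is infinite, it contains an irreducible curve. The $c_i$ and the coordinates of the $f_i$ are meromorphic functions on the smooth compact model $\Sigma$ of this curve. Put $c_0=-1$ and $f_0=0$. Call $i,j\in\{0,\dots,k\}$ equivalent if $f_i-f_j$, as an element of $\mathcal V\otimes\mathbb C$, is constant along $\Sigma$.

For $\theta$ outside a finite union of zero sets of nonzero analytic functions, $f_i(\theta)-f_j(\theta)$ is nonconstant on $\Sigma$ for all inequivalent $i,j$. For such $\theta$, apply the classical fact to $\sum_{i=0}^kc_ie^{f_i(\theta)}=0$, with the terms grouped by class. The sum over each class vanishes. By continuity this holds for all $\theta$.

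A class not containing $0$ would contradict linear independence. Hence there is only one class, and all $f_i$ are constant along $\Sigma$. By independence, so are the $c_i$. This is impossible on a curve. ∎

Theorem 1(a) follows. Divide the identities $\sum_bP_\theta(vb)=P_\theta(v)$ and $\sum_aP_\theta(av)=P_\theta(v)$ by $P_\theta(v)$. Both take the form (6).

For the next two lemmas fix $\theta$, and write $P=P_\theta$ and $E=E_\theta$. The difference of two distinct elements of $\Phi$ is a nonconstant analytic function. So we can choose $u\in\mathbb R^m$ such that none of these differences is constant on the line $\theta+su$ near $s=0$. For $f\in\Phi$, expand
$$\exp\big(f(\theta+su)-f(\theta)\big)=1+\sum_{k\ge1}e_k(f)s^k.\tag{7}$$
There is $k_*$ such that $e_1,\dots,e_{k_*}$ together separate the elements of $\Phi$. Choose $M$ and $\rho>0$ such that, for $k\le k_*$, we have $|e_k|\le M$ and distinct values of $e_k$ differ by at least $\rho$.

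Put $W_n=X_{-n}^{-1}$. Adding the letter $X_{-n-1}$ on the left gives the increments
$$\alpha_n=\ell_{W_{n+1}}-\ell_{W_n},\qquad\beta_n=\ell_{W_{n+1}X_0}-\ell_{W_nX_0}.$$
For a given $k\le k_*$, let $G_n=e_k(\varphi_n)$, $A_n=e_k(\alpha_n)$ and $B_n=e_k(\beta_n)$.

**Lemma 2** We have $E[G_n|W_n]=0$ and $E[B_n|W_n,X_0]=0$. Moreover,
$$G_{n+1}-G_n=B_n-A_n+\xi_n,\tag{8}$$
where $|\xi_n|\le4M$, and $\xi_n=0$ if $e_i(\varphi_{n+1})=e_i(\varphi_n)$ for all $i<k$.

*Proof:* For $f=\varphi_n$, the left side of (7) is a conditional likelihood ratio given $W_n$. For $f=\beta_n$, it is one given $(W_n,X_0)$. Each has conditional mean $1$ for all small $s$, which gives the first two claims.

By definition, $\varphi_{n+1}-\varphi_n=\beta_n-\alpha_n$. If the coefficients of order below $k$ agree, the ratio of the series (7) for $\varphi_{n+1}$ and $\varphi_n$ is $1+(G_{n+1}-G_n)s^k+O(s^{k+1})$. Multiplying it by the series for $\alpha_n$ gives the series for $\beta_n$, so $\xi_n=0$. The bound $4M$ is immediate. ∎

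We now bound the number of changes of $\varphi_n$ by the quadratic variation of the predictive distribution.

**Lemma 3** If $S$ has positive kernels, then $\varphi_n$ is eventually constant $P$-almost surely.

*Proof:* Let $p_n(b)=P(X_0=b|W_n)$. Martingale increments are orthogonal and $\sum_bp_n(b)^2\le1$, so
$$\sum_{n\ge0}E\|p_{n+1}-p_n\|_1^2\le D.\tag{9}$$
Fix $\delta>0$. Let $\tau$ be the first $n$ such that $0<p_n(b)<\delta$ for some $b$. The event $H_n=\{\tau>n\}$ is determined by $W_n$.

For $k\le k_*$, put $g_n(b)=e_k(\ell_{W_nb}-\ell_{W_n})$ when $p_n(b)>0$, and $g_n(b)=0$ otherwise. Thus $G_n=g_n(X_0)$. Let $\mathcal C_n^k$ be the event, determined by $W_{n+1}$, that $g_{n+1}(b)\ne g_n(b)$ for some $b$ with $p_{n+1}(b)>0$. For an integer $L$, define
$$N_k=\sum_{n<L}P(\mathcal C_n^k\cap H_n),\qquad Q_k=\sum_{n<L}E[(G_{n+1}-G_n)^2;H_n].$$

On $\mathcal C_n^k\cap H_{n+1}$, some letter of conditional probability at least $\delta$ has its coefficient changed by at least $\rho$. The events $H_n\setminus H_{n+1}$ are disjoint. Hence
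$$\delta\rho^2(N_k-1)\le Q_k.\tag{10}$$

For an upper bound, use
$$(G_{n+1}-G_n)^2=G_{n+1}^2-G_n^2-2G_n(G_{n+1}-G_n).$$
The first two terms telescope along $n<\min(L,\tau)$. In the last term insert (8). Since $G_n$ is a function of $(W_n,X_0)$, Lemma 2 gives $E[G_nB_n;H_n]=0$. Also, $\xi_n\ne0$ implies $\mathcal C_n^i$ for some $i<k$. Therefore
$$Q_k\le M^2+2\sum_{n<L}E[G_nA_n;H_n]+8M^2\sum_{i<k}N_i.\tag{11}$$

The variable $A_n$ is a function of $W_{n+1}$. Since $\sum_bp_n(b)g_n(b)=0$, we have
$$E[G_n|W_{n+1}]=\sum_bp_{n+1}(b)g_n(b)=\sum_b\big(p_{n+1}(b)-p_n(b)\big)g_n(b).$$
Outside $\mathcal C_n^k$, the middle expression equals $\sum_bp_{n+1}(b)g_{n+1}(b)=0$. Hence
$$|E[G_n|W_{n+1}]|\le M\,\mathbf 1_{\mathcal C_n^k}\,\|p_{n+1}-p_n\|_1.$$
By (9) and the Cauchy–Schwarz inequality, $\sum_{n<L}E[G_nA_n;H_n]\le M^2\sqrt{DN_k}$. Together with (10) and (11), this yields
$$\delta\rho^2(N_k-1)\le M^2\Big(1+2\sqrt{DN_k}+8\sum_{i<k}N_i\Big).$$

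By induction on $k$, each $N_k$ is bounded independently of $L$. So, almost surely on $\{\tau=\infty\}$, only finitely many of the events $\mathcal C_n^k$ with $k\le k_*$ occur. Since these coefficients separate $\Phi$, the sequence $\varphi_n$ is eventually constant there.

If $b$ is not allowed, then $p_n(b)=0$ for large $n$. If $b$ is allowed, then $p_n(b)$ is positive and has a positive limit. Thus $\tau=\infty$ for some rational $\delta>0$, almost surely. ∎

*Proof of Theorem 1(b):* Work under $P_\theta$, and let $\varphi$ be the eventual value of $\varphi_n$. For every $\theta'$,
$$P_{\theta'}(X_0|W_n)=P_\theta(X_0|W_n)\exp\big(\varphi_n(\theta')-\varphi_n(\theta)\big).$$
So all kernels exist and are positive on one set of full measure, and $\varphi(\theta')=\log(w_{\theta'}/w_0)$.

Let $\nu$ be the first index from which $\varphi_n=\varphi$. We have
$$\ell_{X_1^n}=\sum_{t=1}^n\varphi_{t-1}\circ\sigma^t.\tag{12}$$
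For $t>N$, the $t$-th term differs from $\varphi\circ\sigma^t$ only if $\nu\circ\sigma^t>N$. As in Maker's theorem [8], apply the ergodic theorem and let $N\to\infty$. This shows that, almost surely, only $o(n)$ terms differ. Since $\Phi$ is finite, (2) follows.

Taking expectations in (12) shows that the divergence rate exists and equals $E_\theta[\varphi(\theta)-\varphi(\theta')]$. The gradients at $\theta$ of the terms of (12) are martingale differences. Hence $J^n(\theta)$ is the average of $E_\theta[\nabla\varphi_t(\theta)\nabla\varphi_t(\theta)^{\mathsf T}]$ over $t<n$, and it converges to $J(\theta)$. ∎

*Proof of Theorem 2:* By (4), $T(v)=\nabla\ell_v(0)+|v|\nabla\psi(0)$. Put
$$C=\log w_0,\qquad F=\nabla\varphi(0)+\nabla\psi(0),\qquad R_\theta=\varphi(\theta)-\theta\cdot F+\psi(\theta).$$
Then $\log w_\theta=C+\theta\cdot F+R_\theta-\psi(\theta)$. Almost surely, for all large $n$ and all $\theta$,
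$$U_\theta(X_{-n}^0)-U_\theta(X_{-n}^{-1})=R_\theta.\tag{13}$$

(a) Integrating the Hessian bound along a path from $0$ shows that $U_\theta(v)$ is bounded in $v$. Define $K_\theta(x_{-\infty}^0)=\limsup_nU_\theta(x_{-n}^0)$. Then (13) gives $R_\theta=K_\theta(X_{-\infty}^0)-K_\theta(X_{-\infty}^{-1})$, which is (3).

(b) Choose a parameter at which the elements of $\Phi$ take distinct values. Uniform convergence at that parameter and at $0$ gives a $k$ such that $\varphi_n=\varphi_k$ everywhere for $n\ge k$. Thus $R_\theta$ is a function on the edges of the de Bruijn graph of order $k$. Up to a bounded term, $U_\theta(v)$ is its sum along the path $v$.

If (5) holds, repeating a loop shows that $R_\theta$ sums to zero around it. As in Lemma 5 of [15], its sums along paths from a fixed vertex then define the required $K_\theta$.

Conversely, suppose that (3) holds in the stated form. Sum it along an extension of $v$. This shows that $\ell_v+|v|\psi$ differs from a linear function by a function that is bounded in $v$ at each $\theta$. These functions lie in one finite-dimensional space of $C^2$ functions, so their Hessians are locally uniformly bounded. ∎

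### Consequences for Estimation and Coding

**Corollary 1** Let $S$ be a finite-dimensional family of ergodic sources with positive kernels. Under each $P_\theta$, for every $h\in\mathbb R^m$,
$$\log\frac{P_{\theta+h/\sqrt n}(X_1^n)}{P_\theta(X_1^n)}=h\cdot Z_n-\tfrac12h^{\mathsf T}J(\theta)h+o_P(1),\qquad Z_n\Rightarrow N(0,J(\theta)).$$
If $\theta\mapsto P_\theta$ is injective, then for every compact $m$-dimensional box $\Lambda\subset\Theta$,
$$\lim_{n\to\infty}\Big(\frac{2\pi}n\Big)^{m/2}\sum_{|v|=n}\max_{\theta\in\Lambda}P_\theta(v)=\int_\Lambda\sqrt{\det J(\theta)}\,d\theta.\tag{14}$$

*Proof:* Write $\ell=\ell_{X_1^n}$. Since $\Phi$ is finite, the derivatives of $\ell$ up to order three are $O(n)$, uniformly over words and compact sets of parameters.

Under $P_\theta$ we have $\ell/n\to E_\theta\varphi$ in $\mathcal V$ almost surely, so the Hessians converge locally uniformly. The identity $E_\theta[\nabla^2\varphi_n+\nabla\varphi_n\nabla\varphi_n^{\mathsf T}]=0$ at $\theta$ shows that the limiting Hessian at $\theta$ is $-J(\theta)$.

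The score $\sqrt n\,Z_n=\nabla\ell(\theta)$ is a martingale with bounded differences, and the average of their outer squares tends to $J(\theta)$. The martingale central limit theorem [9] and Taylor's formula give the first claim.

For (14), choose a maximizer $\hat\theta\in\Lambda$ for each word. Suppose that it lies in the relative interior of a face of dimension $k$. Then $P_\theta(v)\ge cP_{\hat\theta}(v)$ for $\theta$ in the plane of that face within distance $n^{-1/2}$ of $\hat\theta$. Integrating over $\theta$ and summing over $v$ shows that such words contribute $O(n^{k/2})$. So only interior maximizers matter.

For these, fix $R\ge1$ and put
$$I(v)=\int_{|h|\le R}\frac{P_{\hat\theta+h/\sqrt n}(v)}{P_{\hat\theta}(v)}\,dh\ge c>0.$$
For large $n$, their contribution is exactly
$$n^{m/2}\int_\Theta E_\theta\left[\frac{\mathbf 1\{\hat\theta\in\Lambda^\circ,\ \sqrt n|\hat\theta-\theta|\le R\}}{I(X_1^n)}\right]d\theta.$$
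On the indicated event,
$$I(X_1^n)=\int_{|h|\le R}e^{-h^{\mathsf T}J(\theta)h/2}\,dh+o(1).$$
Letting $n\to\infty$ and then $R\to\infty$ gives the upper bound in (14). Fatou's lemma gives the lower bound, provided that $\sqrt n(\hat\theta-\theta)$ is tight for almost every $\theta\in\Lambda^\circ$ with $J(\theta)>0$.

To prove tightness, put the uniform prior on a slightly larger box. By ergodicity and injectivity, $\theta$ is a measurable function of the sample path. By Doob's martingale argument [3], the posterior concentrates at $\theta$, $P_\theta$-almost surely, for almost every $\theta$.

Take such a $\theta\in\Lambda^\circ$ with $J(\theta)>0$, and a ball $B\subset\Lambda$ about it on which eventually $-\nabla^2\ell\ge cn$. The likelihood integrates over $B$ to at most $Cn^{-m/2}P_{\hat\theta}(X_1^n)$. Over the ball of radius $n^{-1/2}$ about $\hat\theta$, it integrates to at least $c'n^{-m/2}P_{\hat\theta}(X_1^n)$, as one sees on the half where the linear Taylor term is nonnegative. Concentration of the posterior therefore forces $\hat\theta\in B$ eventually. Strong concavity then gives $\sqrt n|\hat\theta-\theta|\le C'|Z_n|$. ∎

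## 5 Families of Unbounded Dimension

No unbounded growth of $d(n)$, however slow, can replace the hypothesis of Theorem 1.

**Theorem 3** Let $0<\epsilon<1$ and $r(n)\to\infty$. There is a family $\{P_\theta:\theta\in\mathbb R\}$ of ergodic sources on eight letters, with positive kernels, that has the following properties.

(a) It is an asymptotic exponential family with potential $\psi(\theta)=\log\frac{1+e^\theta}2$. For all large $n$, we have $d(n)\le r(n)$, and $|\partial_\theta^2U_\theta(v)|\le r(n)$ for all $\theta$ and all $v\in\mathcal L$ of length $n$.

(b) All kernels exist almost surely. There is $\lambda\in(0,\epsilon)$ such that, for all $\theta$ and $\theta_*$, $P_{\theta_*}$-almost surely,
$$\frac1n\ell_{X_1^n}(\theta)\to\theta\psi'(\theta_*)-\psi(\theta),\qquad\frac1n\sum_{t=1}^n\log\frac{w_\theta}{w_0}\circ\sigma^t\to\lambda\big(\theta\psi'(\theta_*)-\psi(\theta)\big).$$
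Hence the family is not generated by its kernels, and they do not form an e-family with potential $\psi$.

(c) For no $\theta$ are there a measurable $F:\mathcal X^{\mathbb Z}\to\mathbb R$ and constants $a_n$ such that $T(X_1^n)-\sum_{t=1}^nF\circ\sigma^t-a_n=o_P(\sqrt n)$ under $P_\theta$.

The construction combines two effects. Repeated data give a long word less information than its parts, while data masked by a distant random bit give it more. We make the two effects cancel at every scale.

We may assume $r(n)\le n^{1/3}$. Fix an integer $j_0\ge2$ with $2^{1-j_0}<\epsilon$. For $j\ge0$, put
$$q_j=2^{j+j_0},\qquad B_0=h_0=16,\qquad B_{j+1}=q_jB_j,\qquad h_{j+1}=(q_j-1)h_j.$$
Then $c_j=h_j/B_j$ lies in $[1/2,1]$. The delays $k_j$ will be odd multiples of $B_j$ with $k_j\ge2B_{j+1}$ and $k_{j+1}\ge2k_j$.

Let $z$ be a Haar-distributed 2-adic integer. The *level* $j(t)$ of a site $t$ is the 2-adic valuation of $t+z$. A *$j$-slot* is an integer interval $[s,s+B_j)$ with $s+z\equiv0\pmod{B_j}$. It is *fresh* if $s+z\equiv0\pmod{B_{j+1}}$.

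Each fresh $j$-slot receives an independent binomial variable with $h_j$ trials and success probability $\psi'(\theta)$. We call this variable a *token*. Every other $j$-slot copies the token of the slot $k_{j+1}-k_j$ sites earlier. Since $(k_{j+1}-k_j)/B_j$ is odd, each token occupies a chain of exactly $q_j$ slots.

A $j$-slot contains $B_j/2^{j+1}\ge2\sqrt{B_j}$ sites of level $j$. Write its token in binary on these sites, with leading zeros, and let $y_t$ be the digit at $t$. With independent fair bits $u_t$, define
$$X_t=\big(j(t)\bmod2,\ \ u_t,\ \ y_t\oplus u_{t-k_{j(t)}}\big).$$
The map $t\mapsto t-k_{j(t)}$ preserves levels and is a bijection.

**Lemma 4** The process is stationary and ergodic.

*Proof:* The construction commutes with the shift, which replaces $z$ by $z+1$. Given $z$, the process is a function of independent tokens and bits, each of which affects finitely many letters. Its tail events are therefore trivial given $z$. An invariant event agrees almost surely with a tail event, so it is determined by $z$. It is then trivial, because $z\mapsto z+1$ is ergodic. ∎

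**Lemma 5** Let $k_J<n\le k_{J+1}$ and $v=X_1^n$. Call a token of level $j$ *complete* if one of its slots lies in $(k_j,n]$. The sum $\tilde T(v)$ of the complete tokens is determined by $v$, and
$$\ell_v(\theta)=\theta\tilde T(v)-n\psi(\theta)+\tilde U_\theta(v).$$
Here $\tilde U(v)$ belongs to a finite set $\mathcal U_J$ of analytic functions with bounded first and second derivatives. The set $\mathcal U_J$ does not depend on $k_1,k_2,\dots$.

*Proof:* The first components on $2^{i+1}$ consecutive sites determine $z$ modulo $2^i$. Indeed, any four consecutive sites include one of odd level, and $t+z$ is even at every such site. On the sites where $t+z$ is even, the complemented first components form the same sequence for $(t+z)/2$, and we can use induction. So $v$ determines $z$ modulo $B_{J+1}$, and hence the slots and chains of all levels $j\le J$.

Condition on $z$. At the sites with $t\le k_{j(t)}$, the third components are masked by distinct bits outside the window. They are fair bits, independent of the rest of the window. At the other sites the digit $y_t$ is revealed, and these sites have level at most $J$. Thus $P_\theta(v)/P_0(v)$ is the product, over tokens, of the likelihood ratios of their revealed digits.

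A complete token $N$ of level $j$ contributes $\theta N-h_j\psi(\theta)$ to $\ell_v$. At most two other tokens of that level have revealed digits. Each contributes $\log[P_\theta(N\in A)/P_0(N\in A)]$ for some nonempty $A\subset\{0,\dots,h_j\}$.

It remains to count the total number $H$ of trials in the complete tokens. The number of complete tokens of level $j$ is the number of $j$-slots in $(k_j,n]$, minus the number of those that copy another slot in this interval. The latter are exactly the non-fresh $j$-slots in $(k_{j+1},n]$. So level $j$ contributes
$$c_j(n-k_j)_+-c_{j+1}(n-k_{j+1})_+$$
trials, up to an error of at most $5h_j$. The sum over $j\le J$ telescopes, giving
$$|H-n|\le k_0+5\sum_{j\le J}h_j.\tag{15}$$
Now $\tilde U$ is $(n-H)\psi$ plus the contributions of the incomplete tokens. There are finitely many such functions, and they have the stated properties. ∎

*Proof of Theorem 3:* Fix $k_0$. By Lemma 5 there is a number $R_J$, independent of $k_1,k_2,\dots$, that bounds $d(n)$, $|H-n|$ and the first two derivatives of $\tilde U$ for $k_J<n\le k_{J+1}$. Choose $k_1,k_2,\dots$ successively so that $r(n)\ge R_J$ for all $n>k_J$. Since $U$ and $\tilde U$ differ by a linear function, (a) follows. We also get $|T-\tilde T|\le n^{1/3}$ for large $n$.

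Next consider the kernels. Let $j=j(0)$. A sufficiently long finite past determines $z$ modulo $B_{j+1}$ and contains $u_{-k_j}$. It also reveals every digit of the token at site $0$ that was written before time $0$. From then on, the conditional law of $X_0$ does not change for any $\theta$. So all kernels exist almost surely, and they are positive on the allowed letters.

At a level-$j$ site of a non-fresh $j$-slot the digit is already known, so $w_\theta=w_0$. Over the level-$j$ sites of a fresh $j$-slot, the terms $\log(w_\theta/w_0)$ sum to $\theta N-h_j\psi(\theta)$. At most $\log_2(2B_j)$ of these terms are nonzero, and each is at most $2|\theta|h_j$ in absolute value.

Fresh $j$-slots occur once in every $B_{j+1}$ sites, and $\sum_j\log(2B_j)/q_j<\infty$. Hence $\log(w_\theta/w_0)$ is integrable. The ergodic theorem gives the second limit in (b), with
$$\lambda=\sum_j\frac{h_j}{B_{j+1}}=\sum_j\frac{c_j}{q_j}<\epsilon.$$
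Given $z$, the statistic $\tilde T$ is binomial with $H=n+o(n)$ trials. Hoeffding's inequality and the Borel–Cantelli lemma give the first limit. If (3) held with potential $\psi$, the second limit plus $\psi(\theta)$ would be linear in $\theta$, and it is not.

Finally, a representation as in (c) would make
$$\tilde T(X_1^{2n})-\tilde T(X_1^n)-\tilde T(X_{n+1}^{2n})$$
equal to a constant plus $o_P(\sqrt n)$. Take $n=k_j$. The two short words contain no complete token of level $j$. The long word contains such tokens with at least $c_jk_j-2h_j\ge n/4$ trials in total, and none of higher level. Given $z$ and the tokens of lower levels, the displayed difference is therefore a constant plus a binomial variable with at least $n/4$ trials. It cannot concentrate at scale $o(\sqrt n)$. ∎

*Remark:* If the $y_t$ are replaced by independent coins with success probability $\psi'(\theta)$, the family has dimension two, and $\varphi_n$ changes at $n=k_{j(0)}$. So the length of past needed in Theorem 1(b) can be unbounded.

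When the parameter space is full, bounds on word probabilities restore additivity in any dimension.

**Theorem 4** Let $S$ be an asymptotic exponential family with $\Theta=\mathbb R^m$. Suppose that $P_0(v)\ge e^{-c|v|}$ on $\mathcal L$. Suppose also that, for each $\theta$, there are numbers $0\le\kappa_\theta(k)=o(k)$ with
$$P_\theta(vv')\le e^{\kappa_\theta(|v'|)}P_\theta(v)P_\theta(v')\quad\text{for all words }v,v'.$$
Then there is a continuous $F$ on the common support such that, for each $\theta$ and uniformly on that support,
$$\ell_{x_1^n}(\theta)=\theta\cdot\sum_{t=1}^nF(\sigma^tx)-n\psi(\theta)+o(n).$$

*Proof:* By (4) and (5), $u_\theta(n):=\max_{|v|=n}|U_\theta(v)|=o(n)$. Cut a word $v$ of length $n$ into consecutive blocks $v_1,\dots,v_q$ of length $k$, leaving fewer than $k$ letters at each end. Then $\log P_\theta(v)\le\sum_i\log P_\theta(v_i)+q\kappa_\theta(k)$. Inserting (4) gives
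$$\theta\cdot\Big(T(v)-\sum_iT(v_i)\Big)\le cn+q\big(\kappa_\theta(k)+u_\theta(k)\big)+u_\theta(n)+2k|\psi(\theta)|.$$
Take $\theta$ to be $\pm s$ times a coordinate vector, and average over the $k$ positions of the cuts. Divide by $sn$, and let $n$, then $k$, then $s$ tend to infinity. With $F_k(x)=T(x_1^k)/k$, we obtain
$$\lim_{k\to\infty}\limsup_{n\to\infty}\frac1n\sup_x\Big|T(x_1^n)-\sum_{t=1}^nF_k(\sigma^tx)\Big|=0.$$
Cuneo [2] proved that, for a continuous map of a compact metric space, a sequence of continuous functions with this approximation property is uniformly within $o(n)$ of the ergodic sums of a single continuous function. Apply this to each coordinate of $T$. ∎

*Remark:* Two questions are left open. One is whether positivity of the kernels can be dropped from Theorem 1(b). The other is whether a bounded remainder suffices in Theorem 2(a) without finite dimension.
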